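# Dividends with a Drawdown Penalty in Lévy Risk Models: When Two Thresholds Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximise discounted dividends, paid at a bounded rate, less an increasing running penalty on the drawdown. The surplus is a spectrally negative Lévy process. We assume a moment condition and, for paths of bounded variation, that the maximal dividend rate is below the premium rate. For Brownian motion and a step penalty, Dudziak and Schmidli showed that it is optimal to suspend dividends on at most one interval of drawdowns. We prove this for all claim measures with a log-convex tail and express the solution through scale functions. We also determine exactly which penalties of polynomial growth give this structure in all such models (with no net profit condition imposed), and which give it in all Brownian models. Without log-convexity, even a step penalty may require arbitrarily many intervals.

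Classification: Primary 91G05; Secondary 93E20, 60G51

## 1 Introduction

### 1.1 Problem Formulation

An insurer who pays dividends moves its surplus away from the highest level reached so far. A long period far below this level is a sign of instability, so it is natural to charge for the distance, called the drawdown. In insurance, a large drawdown is often caused by a single claim, and a deep drawdown does more harm than a shallow one. We ask whether a simple dividend rule remains optimal when both features are modelled.

The time spent in a critical drawdown was minimised by reinsurance in [1, 2]. Dudziak and Schmidli [4] combined this criterion with dividends. For a Brownian surplus and the penalty $\mathbf 1_{\{z>d\}}$, they proved that one should either always pay at the maximal rate or suspend payments on one interval around $d$ [4, Theorems 3.1 and 4.8]. They proposed penalties depending on the size of the drawdown as a next step. Related results for Lévy processes concern other criteria. A single threshold is optimal for a convex running cost of the unreflected process [5, 12], and in de Finetti's problem with a completely monotone Lévy density [10]. Strategies with two refraction levels appear in the dual model [3]. Our condition of a log-convex tail is the one used by Loeffen and Renaud [11] for barrier strategies. In the present problem the value function is in general neither convex nor concave, and the optimal rate is not monotone.

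Let $X$ be a non-deterministic spectrally negative Lévy process with $X(0)=0$, relative to a filtration satisfying the usual conditions. Its Laplace exponent is
$$\psi(\theta)=\log \mathbb E[e^{\theta X(1)}]=\mu\theta+\frac{\sigma^2}{2}\theta^2+\int_0^\infty(e^{-\theta y}-1+\theta y)\,\nu(dy).$$
We write $\bar\nu(y)=\nu((y,\infty))$, and $c=\mu+\int y\,\nu(dy)$ if the integral is finite. The tail $\bar\nu=0$ counts as log-convex. The words increasing and decreasing are used in the weak sense.

A strategy $U\in\mathcal U$ is a progressively measurable process with values in $[0,u_0]$, where $u_0>0$. For an initial drawdown $z\ge0$, put
$$X^U(t)=X(t)-\int_0^tU(s)\,ds,\qquad M^U_z(t)=z\vee\sup_{s\le t}X^U(s),\qquad \Delta_z^U=M_z^U-X^U.$$
A *penalty* is an increasing right-continuous function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. For $\beta,r>0$ the value function is
$$v(z)=\sup_{U\in\mathcal U}v^U(z),\qquad v^U(z)=\mathbb E\int_0^\infty e^{-rt}\bigl(\beta U(t)-\varphi(\Delta_z^U(t))\bigr)\,dt .$$
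Throughout we assume:

* **(A1)** For some $k\ge1$, $\varphi(z)=O(z^k)$ as $z\to\infty$ and $\int_1^\infty y^k\,\nu(dy)<\infty$.
* **(A2)** If $X$ has bounded variation, then $u_0<c$.

The *step penalty* is $\mathbf 1_{[d,\infty)}$ with $d>0$. By Lemma 1.2 below, it gives the same problem as $\mathbf 1_{(d,\infty)}$.

For an open set $O\subset(0,\infty)$, an *$O$-strategy* is a strategy with $U(t)=u_0\mathbf 1_{\{\Delta_z^U(t)\notin O\}}$. We say that *two thresholds suffice* if there is an interval $O=(z_f,z_g)$, possibly empty or unbounded, such that an $O$-strategy is optimal for every $z$.

The main results are Theorems 2.5 and 2.6. Two thresholds suffice in all Brownian models exactly when $\varphi$ is first convex and then concave. They suffice in all models with a log-convex tail exactly when $\varphi$ satisfies the stronger condition (S) of Definition 2.3. Theorems 3.1 and 4.1 give the solution for the step penalty and a log-convex tail, and contain the two theorems of [4] as the case $\nu=0$.

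### 1.2 First Results and HJB Equation

We have
$$\Delta_z^U(t)=\max\Bigl\{z-X^U(t),\ \sup_{s\le t}\bigl(X^U(s)-X^U(t)\bigr)\Bigr\}.$$
Thus the drawdown is 1-Lipschitz in $z$ and 2-Lipschitz in the path of $X^U$ for the supremum norm. Moreover, $\Delta_z^0\le\Delta_z^U\le\Delta_z^{u_0}$.

Let $\mathcal G$ be the set of Borel functions $g$ on $[0,\infty)$ for which $g(z)/(1+z^k)$ is bounded. By (A1), $\mathbb E\sup_{s\le t}\Delta_z^{u_0}(s)^k$ is finite and grows at most polynomially in $t$. For $g\in\mathcal G$ and $j\in\{0,1\}$ we can therefore define
$$R_jg(z)=\mathbb E\int_0^\infty e^{-rt}g(\Delta_z^{ju_0}(t))\,dt .$$
Comparison with the strategy $U=0$ gives
$$0\le v+R_0\varphi\le\beta u_0/r. \tag{1.1}$$

Let $X_j(t)=X(t)-ju_0t$, and let $\Phi_j$ be the positive root of $\psi(\theta)-ju_0\theta=r$. The scale function $W_j$ vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi(\theta)-ju_0\theta-r)$ for $\theta>\Phi_j$. We use the following standard facts, see [8].

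* **(F1)** On $[0,\infty)$, $W_j$ is strictly increasing and locally absolutely continuous. The measure $W_j(dy)$ has mass $W_j(0)$ at zero. This mass is $1/(c-ju_0)$ for bounded variation and $0$ otherwise.
* **(F2)** At an independent exponential time of rate $r$, the running maximum of $X_j$ is exponential with rate $\Phi_j$. It is independent of its distance $S_j$ from the current value, and $S_j$ has law $\frac r{\Phi_j}W_j(dy)-rW_j(y)\,dy$.
* **(F3)** Start $X_j$ at $x\in[0,d]$, and let $\tau^+$ and $\tau^-$ be the first passage times above $d$ and below $0$. Then $\mathbb E[e^{-r\tau^+}]=e^{-\Phi_j(d-x)}$ and $\mathbb E[e^{-r\tau^+};\tau^+<\tau^-]=W_j(x)/W_j(d)$.

The generator of $-X$ is
$$\mathcal Ah(z)=\frac{\sigma^2}2h''(z)-\mu h'(z)+\int_0^\infty\bigl(h(z+y)-h(z)-yh'(z)\bigr)\,\nu(dy).$$
We write $g^\varepsilon(z)=\int g(z+y)\eta_\varepsilon(y)\,dy$, where $\eta_\varepsilon$ is a smooth probability density with support in $(0,\varepsilon)$. If $g$ is right-continuous, then $g^\varepsilon\to g$ pointwise as $\varepsilon\downarrow0$. Finally, put
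$$Q_jg(z)=\tfrac1r\mathbb E[g(z+S_j)],\qquad D_jg=\Phi_j(Q_jg-R_jg),\qquad J_jg=D_jg-W_j(0)g .$$

**Lemma 1.1.** *Let $g\in\mathcal G$ and $j\in\{0,1\}$.*

*i) $R_jg$ is locally Lipschitz with almost everywhere derivative $D_jg\in\mathcal G$, and $D_jg(0)=0$. If $g$ is increasing, then $D_jg\ge0$. The function $J_jg$ is continuous, and the family $\{J_jg:0\le g\le\beta\}$ is bounded and equicontinuous.*

*ii) If $g$ has bounded support, then $R_jg(z)+\int_0^\infty g(z+y)W_j(y)\,dy$ is a multiple of $e^{-\Phi_jz}$, and*
$$D_jg(z)=\int_{[0,\infty)}g(z+y)\,W_j(dy)-e^{-\Phi_jz}\int_{[0,\infty)}g(y)\,W_j(dy). \tag{1.2}$$

*iii) The function $h=(R_jg)^\varepsilon$ satisfies $(r-\mathcal A)h-ju_0h'=g^\varepsilon$ on $[0,\infty)$.*

*Proof.* We drop the index $j$. By (F2), the drawdown at the exponential time has the law of $(z-E)^++S$, with $E$ exponential of rate $\Phi$ and independent of $S$. Hence
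$$Rg(z)=e^{-\Phi z}Qg(0)+\int_0^z\Phi e^{-\Phi(z-x)}Qg(x)\,dx. \tag{1.3}$$
This gives the assertions on $Dg$. Further,
$$Jg(z)=\int_0^\infty g(z+y)\bigl(W'(y)-\Phi W(y)\bigr)\,dy-\Phi Rg(z).$$
The kernel $W'-\Phi W$ is non-negative and integrates $1+y^k$. Continuity of translations in the weighted $L^1$ space yields the rest of i).

For ii), let $T(z)=\int_{[0,\infty)}g(z+y)\,W(dy)$ and
$$I(z)=\int_0^\infty g(z+y)W(y)\,dy=\int_z^\infty T(x)\,dx.$$
By (F2), $Dg=T-\Phi(I+Rg)$. Thus $(I+Rg)'=-\Phi(I+Rg)$ almost everywhere. The constant in (1.2) is fixed by $Dg(0)=0$.

For iii), extend $g$ by zero to $\mathbb R$ and consider the unreflected resolvent
$$F(z)=\mathbb E\int_0^\infty e^{-rt}g(z-X_j(t))\,dt=\int_{-\infty}^z\Phi e^{-\Phi(z-x)}Qg(x)\,dx .$$
Then $F^\varepsilon$ is the resolvent applied to the smooth function $g^\varepsilon$, all of whose derivatives are $O(1+|z|^k)$. So $F^\varepsilon$ satisfies the asserted equation. By (1.3), $Rg-F$ is a multiple of $e^{-\Phi z}$ on $[0,\infty)$, and this function solves the homogeneous equation. ∎

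The process $M_z^U$ is continuous and increases only when $\Delta=\Delta_z^U$ is zero. Let $h\in C^2[0,\infty)$ with $h,h',h''\in\mathcal G$. Itô's formula, localisation and dominated convergence give
$$h(z)=\mathbb E\int_0^\infty e^{-rt}\bigl[(r-\mathcal A)h(\Delta(t))-U(t)h'(\Delta(t))\bigr]dt-h'(0)\,\mathbb E\int_0^\infty e^{-rt}dM_z^U(t). \tag{1.4}$$
Since $M_z^U(t)-z\le\sup_{s\le t}X(s)$, the last expectation is at most $1/\Phi_0$.

**Lemma 1.2.** *For all $U\in\mathcal U$, $z\ge0$ and Borel functions $g\ge0$,*
$$\mathbb E\int_0^\infty e^{-rt}g(\Delta_z^U(t))\,dt\le\frac1{\Phi_0}\int_{[0,\infty)}g(y)\,W_1(dy).$$

*Proof.* It suffices to consider smooth $g$ with bounded support. Put $h(z)=-\int_0^\infty g(z+y)W_1(y)\,dy\le0$. Then $h'(z)=\int_{[0,\infty)} g(z+y)\,W_1(dy)\ge0$. Lemma 1.1 ii) and iii), with $\varepsilon\downarrow0$, give $(r-\mathcal A)h-u_0h'=g$. So the square bracket in (1.4) is at least $g(\Delta(t))$, and the bound follows. ∎

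**Lemma 1.3.** *An $O$-strategy exists for every open $O\subset(0,\infty)$ and every $z\ge0$.*

*Proof.* Let $u=u_0\mathbf 1_{O^c}$. The Lipschitz functions $u_n(x)=u_0(1-n\operatorname{dist}(x,O^c))^+$, $n\ge1$, decrease to $u$. Picard iteration gives an adapted drawdown process $\Delta_n$ with dividend rate $u_n(\Delta_n)$.

The difference $\Delta_{n+1}-\Delta_n$ is continuous and of finite variation. Where it is positive, the running maximum belonging to $\Delta_{n+1}$ does not grow. Hence
$$d(\Delta_{n+1}-\Delta_n)^+\le nu_0(\Delta_{n+1}-\Delta_n)^+dt.$$
By Gronwall's lemma, $\Delta_n$ decreases to a progressively measurable process $\Delta$. Testing with continuous functions shows that $\Delta$ also satisfies the bound of Lemma 1.2. For $n\ge i$,
$$|u_n(\Delta_n)-u(\Delta)|\le(u_i-u)(\Delta_n)+|u_i(\Delta_n)-u_i(\Delta)|+(u_i-u)(\Delta).$$
So for any $L>0$, the upper limit of the norm of the left side in $L^1(e^{-rt}dt\otimes\mathbb P)$ is at most
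$$\frac2{\Phi_0}\int_{[0,L]}(u_i-u)\,dW_1+2u_0R_1\mathbf 1_{(L,\infty)}(z).$$
Let $i\to\infty$ and then $L\to\infty$. We obtain $u_n(\Delta_n)\to U:=u(\Delta)$ in this space. The Lipschitz dependence on the path gives $\Delta=\Delta_z^U$. ∎

The Hamilton–Jacobi–Bellman (HJB) equation of the problem is
$$\mathcal Ah-rh+u_0(\beta+h')^+=\varphi,\qquad h'(0)=0. \tag{1.5}$$
Since $v$ need not be differentiable, we use it in integrated form. From now on a prime denotes the right derivative.

**Definition 1.4.** A decreasing, locally Lipschitz function $h$ on $[0,\infty)$ is a *solution* to (1.5) if $h'$ exists, is right-continuous, and
$$h=R_0\bigl(u_0(\beta+h')^+-\varphi\bigr).$$

By Lemma 1.1, a solution satisfies $h,h'\in\mathcal G$ and $h'(0)=0$.

**Theorem 1.5 (Verification Theorem).** *Let $h$ be a solution to (1.5) and $w=-h'$. For every $U\in\mathcal U$,*
$$h(z)=v^U(z)+\mathbb E\int_0^\infty e^{-rt}\Bigl[u_0\bigl(\beta-w(\Delta_z^U(t))\bigr)^+-U(t)\bigl(\beta-w(\Delta_z^U(t))\bigr)\Bigr]dt. \tag{1.6}$$
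*Moreover, $h=v$. If $\mathcal C$ is the interior of $\{w>\beta\}$, then every $\mathcal C$-strategy is optimal.*

*Proof.* Apply (1.4) to $h^\varepsilon$, use Lemma 1.1 iii), and let $\varepsilon\downarrow0$. Right-continuity, dominated convergence and $h'(0)=0$ give (1.6). The integrand is non-negative, so $h\ge v$.

As $w$ is right-continuous, $\{w>\beta\}\setminus\mathcal C$ is a countable subset of $(0,\infty)$. By Lemma 1.2, the drawdown spends no time there. The integral in (1.6) therefore vanishes for a $\mathcal C$-strategy, and such a strategy exists by Lemma 1.3. ∎

## 2 Properties of the Solution

### 2.1 Existence

No assumption on the shape of $\nu$ or $\varphi$ is needed here.

**Theorem 2.1.** *Under (A1) and (A2), $v$ is the unique solution to (1.5). The function $w=-v'$ is continuous wherever $\varphi$ is, and everywhere if $X$ has unbounded variation.*

*Proof.* By Theorem 1.5, it is enough to construct one solution. Let $\pi(x)=\min\{x^+,\beta\}$. Since $u_0W_0(0)<1$ by (A2), the map $x\mapsto x-u_0W_0(0)\pi(x)$ has a continuous inverse $\Lambda$ on $\mathbb R$.

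Let $\mathcal K$ be the closure of $\{J_0g:0\le g\le\beta\}$ under locally uniform convergence. It is convex, and compact by Lemma 1.1 i). For $q\in\mathcal K$, put $w_q=\Lambda(D_0\varphi+u_0q)$. By dominated convergence and equicontinuity, $q\mapsto J_0\pi(w_q)$ is a continuous map of $\mathcal K$ into itself. The Schauder–Tychonoff theorem gives a fixed point $q$, and $w=w_q$ satisfies
$$w=D_0\bigl(\varphi+u_0\pi(w)\bigr). \tag{2.1}$$
Since $D_0\varphi=W_0(0)\varphi+J_0\varphi$, the function $w$ is right-continuous and has the stated continuity properties. If $w\ge0$, then $\beta-\pi(w)=(\beta-w)^+$, and $R_0(\beta u_0-u_0\pi(w)-\varphi)$ is a solution. It remains to obtain a fixed point with $w\ge0$.

Suppose first that $\varphi$ is continuous. Then $w$ is continuous and bounded below, and $w(0)=0$. Differentiating the identity in Lemma 1.1 iii) gives
$$(r-\mathcal A)w^\varepsilon=(\varphi^\varepsilon)'+u_0\bigl(\pi(w)^\varepsilon\bigr)'.$$
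Let $\chi(z)=z+(|\mu|+u_0)/r$, so that $(r-\mathcal A)\chi\ge u_0$. If $w$ takes a negative value, so does $w+\delta\chi$ for some $\delta>0$. For small $\varepsilon$, the minimum of $w^\varepsilon+\delta\chi$ is then below a fixed negative number. It is attained at a point $z_\varepsilon$ in a fixed bounded set. By local uniform continuity, for small $\varepsilon$ we have $z_\varepsilon>0$ and $w<0$ in a neighbourhood of $[z_\varepsilon,z_\varepsilon+\varepsilon]$. Hence $(r-\mathcal A)(w^\varepsilon+\delta\chi)(z_\varepsilon)\ge0$. This is impossible at a negative interior global minimum. So $w\ge0$.

For general $\varphi$, take fixed points $q_n$ for the continuous penalties $\varphi_n=\varphi^{1/n}-\varphi^{1/n}(0)$. A subsequence converges to some $q\in\mathcal K$, and $D_0\varphi_n\to D_0\varphi$ pointwise. By dominated convergence, $q$ is a fixed point for $\varphi$, and $w_q\ge0$. ∎

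In what follows, $w=-v'$ is the marginal cost of the drawdown and $\mathcal C$ is the interior of $\{w>\beta\}$.

**Remark 2.2.** Suppose that an $O$-strategy is optimal for every $z$. Then $w\ge\beta$ on $O$, and $w\le\beta$ on the interior of its complement. Otherwise, by right-continuity, the integrand in (1.6) would be positive on an open interval, and a drawdown started there stays there for a positive time. In particular, two thresholds do not suffice if
$$w(z_2)<\beta<\min\{w(z_1),w(z_3)\}\quad\text{for some } z_1<z_2<z_3.\qquad\blacksquare$$

### 2.2 Form of the Solution

A function $q$ on an interval is *quasi-concave* if $q(z_2)\ge\min\{q(z_1),q(z_3)\}$ whenever $z_1<z_2<z_3$. For such a function,
$$t<t'\ \text{ and }\ q(t)<q(t')\quad\Longrightarrow\quad q\text{ is increasing on }\{z\le t\}. \tag{2.2}$$

A right-continuous function is *S-shaped* with turning point $d\in[0,\infty]$ if it is convex on $(0,d)$ and concave on $(d,\infty)$. It may jump at $d$. This property is preserved by adding affine functions. It also passes to right-continuous limits under convergence on a dense set, as one sees along a subsequence for which the turning points converge. A locally Lipschitz function with a right-continuous right derivative is S-shaped if and only if this derivative is quasi-concave.

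For an S-shaped penalty, let $\ell=\lim_{z\to\infty}\varphi'(z)\in[0,\infty]$.

**Definition 2.3.** A penalty satisfies *condition* (S) if it is S-shaped and, for some turning point $d$, one of the following holds:

* **(S1)** $\varphi'\le\ell$ on $(0,d)$.
* **(S2)** $0<d<\infty$, $\varphi$ is continuous, $\varphi'(d+)\le\varphi'(d-)$, and $(\varphi'-\ell)^+$ is log-concave on $(0,d)$.

Convex, concave and step penalties satisfy (S1). Further examples are given in Section 5.

We first treat a regular case. The use of monotone ratios of a log-convex kernel goes back to Kaluza [7]. The role of log-concavity is similar to its role in Ibragimov's theorem on unimodal convolutions [6].

**Proposition 2.4.** *Let $\sigma>0$, and let $\nu$ be finite with a log-convex tail. Let $\varphi(z)=\ell z+\int_0^zg(x)\,dx$, where $\ell<\infty$ and $g$ is bounded, quasi-concave and zero on some $[L,\infty)$. If $\nu\ne0$, assume also that $e^{-\alpha z}g(z)$ is quasi-concave for every $\alpha>0$. Then $w$ is quasi-concave.*

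*Proof.* *Step 1: an equation for $w$.* The function $w$ is continuous. It is bounded because $\varphi$, and hence $v$, is Lipschitz. Letting $\varepsilon\downarrow0$ in Lemma 1.1 iii) shows that $v\in C^2[0,\infty)$ and
$$\frac{\sigma^2}2v''=cv'+rv-\int\bigl(v(\cdot+y)-v\bigr)\nu(dy)-u_0(\beta+v')^++\varphi .$$
The right side is then locally Lipschitz, and so is $p=w'$. Put $\gamma=c-u_0\mathbf 1_{\{w<\beta\}}$ and $\tilde w=w-\ell/r$. Differentiation gives, almost everywhere,
$$\mathcal L\tilde w:=\frac{\sigma^2}2\tilde w''-\gamma\tilde w'+\int\bigl(\tilde w(\cdot+y)-\tilde w\bigr)\nu(dy)-r\tilde w=-g. \tag{2.3}$$

*Step 2: behaviour at infinity.* We have $\mathcal Le^{-\Phi_0z}\le0$ and $\mathcal L\chi\le0$, with $\chi$ as in the proof of Theorem 2.1. Fix $x\ge L$, $\delta>0$ and a sign, and put
$$\xi(z)=\pm\tilde w(z)-(\pm\tilde w(x))^+e^{-\Phi_0(z-x)}-\delta\chi(z),\qquad z\ge x .$$
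Then $\mathcal L\xi\ge0$ almost everywhere, $\xi(x)<0$ and $\xi(\infty)=-\infty$. Near a positive global maximum, the inequality $\mathcal L\xi\ge0$ would force $\xi''>0$ almost everywhere, which is impossible. Letting $\delta\downarrow0$, we get
$$\pm\tilde w(z)\le(\pm\tilde w(x))^+e^{-\Phi_0(z-x)},\qquad z\ge x\ge L.$$
So $\tilde w$ is monotone on $[L,\infty)$ and tends to zero. In particular, $p$ is integrable and does not change sign on $[L,\infty)$.

The kernel $K=r+\bar\nu$ is bounded, decreasing and log-convex. By Fubini's theorem, (2.3) becomes
$$-\frac{\sigma^2}2p'(z)+\gamma(z)p(z)=\int_z^\infty K(x-z)p(x)\,dx+g(z). \tag{2.4}$$

*Step 3: a sign rule.* Let $s>0$ with $p(s)=0$, and put
$$F_s(z)=\int_s^\infty K(x-z)p(x)\,dx+g(z),\qquad z<s.$$
Integrating (2.4) gives
$$p(z)=\frac2{\sigma^2}\int_z^s\exp\Bigl(-\frac2{\sigma^2}\int_z^t\gamma(x)\,dx\Bigr)\Bigl[F_s(t)+\int_t^sK(x-t)p(x)\,dx\Bigr]dt .$$
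This is a Volterra equation with a bounded non-negative kernel. Its Neumann series shows that if $F_s\ge0$ on an interval $(t,s)$, then $p\ge0$ there. The same holds with both inequalities reversed.

*Step 4: at most one change of sign.* Let $m=\sup\{z:p(z)>0\}\in[0,\infty]$, with $\sup\emptyset=0$. We have to show that $p\ge0$ on $(0,m)$. Suppose not, and let $s=\sup\{z<m:p(z)<0\}$. By Step 2, $s$ is finite. We have $p(s)=0$ and $p\ge0$ on $(s,m)$. Write $F_s=P-N+g$, where
$$P(z)=\int_s^mK(x-z)p(x)\,dx\ge0,\qquad N(z)=-\int_m^\infty K(x-z)p(x)\,dx\ge0 .$$
Here $P$ is defined on $(0,s)$ and $N$ on $(0,m)$. Both are increasing.

By Step 3, there are points $t<s$ arbitrarily close to $s$ with $F_s(t)<0$. We claim that $F_s<0$ on $(0,t]$ for each such $t$. Given the claim, $F_s<0$ on $(0,s)$, and Step 3 yields $p\le0$ there. Since $p$ takes negative values, $w(s)<w(0)=0$. This contradicts $w\ge0$.

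If $N\equiv0$, then $g(t)<0=g(\infty)$. By (2.2), $g$ is increasing on $(0,t]$. So is $F_s=P+g$, and the claim follows.

Otherwise $m<\infty$, $p(m)=0$, and $N$ is positive and log-convex on $(0,m)$. For $z<z'<s\le x\le m\le x'$, log-convexity of $K$ gives
$$K(x-z)K(x'-z')\le K(x-z')K(x'-z).$$
Integrating against $p(x)|p(x')|\,dx\,dx'$ shows that $P/N$ is increasing on $(0,s)$.

Next, $g/N$ is quasi-concave on $(0,m)$. If $\nu=0$, this is clear because $N$ is constant. In general, take $z_1<z_2<z_3$, and let $\lambda$ be the smaller of the values of $g/N$ at $z_1$ and $z_3$. We check that $g(z_2)\ge\lambda N(z_2)$.

* If $g(z_2)<0$, then $g(z_1)\le g(z_2)$ by (2.2). Since $N$ is increasing, $g(z_1)/N(z_1)\le g(z_2)/N(z_2)$.
* If $g(z_2)\ge0\ge\lambda$, there is nothing to prove.
* If $\lambda>0$, choose $Ce^{\alpha z}$, with $\alpha\ge0$, that agrees with $N$ at $z_1$ and $z_3$. Quasi-concavity of $e^{-\alpha z}g$ and log-convexity of $N$ give $g(z_2)\ge\lambda Ce^{\alpha z_2}\ge\lambda N(z_2)$.

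Finally, $p$ takes positive values in $(t,m)$. Step 3, applied at $m$, gives $t'\in(t,m)$ with $F_m(t')=g(t')-N(t')>0$. Hence
$$g(t)/N(t)<1<g(t')/N(t').$$
By (2.2), $g/N$ is increasing on $(0,t]$. So is $F_s/N=P/N-1+g/N$, which proves the claim. ∎

The regularity assumptions can now be removed.

**Theorem 2.5.** *Assume (A1) and (A2). Suppose that either*

*i) $\nu=0$ and $\varphi$ is S-shaped, or*

*ii) $\bar\nu$ is log-convex and $\varphi$ satisfies (S).*

*Then $-v$ is S-shaped and two thresholds suffice. That is, $\mathcal C=(z_f,z_g)$ for some $0<z_f\le z_g\le\infty$, and the feedback rate*
$$u^*(z)=u_0\mathbf 1_{[0,z_f]\cup[z_g,\infty)}(z)$$
*is optimal. The set $\mathcal C$ is bounded if $\ell<r\beta$ and unbounded if $\ell>r\beta$.*

*Proof.* We first approximate the penalty. Let $d$ be a turning point, chosen as in Definition 2.3 in case ii). If $d=\infty$, put $f_n(z)=\varphi'(z\wedge n)$. If $d<\infty$, put, for large $n$ and with $\varphi(0-)=0$,
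$$f_n=\min\{\varphi',n\}+n\bigl(\varphi(d)-\varphi(d-)\bigr)\mathbf 1_{[d,d+1/n)}\ \text{ on }(0,n),\qquad f_n=\ell\ \text{ on }[n,\infty).$$
The function $g_n=f_n-f_n(\infty)$ is bounded, quasi-concave and zero on $[n,\infty)$.

Under (S), $e^{-\alpha z}g_n(z)$ is quasi-concave for every $\alpha>0$. Indeed, it increases on the initial part of $(0,d)$ where $g_n\le0$, and it is non-negative and decreasing on $[d,\infty)$. Under (S1) nothing lies between these two parts. Under (S2), $\varphi'$ is bounded, so $f_n=\varphi'$ on $(0,n)$ for large $n$. The function is then positive and log-concave in between, and has no upward jump at $d$.

The penalties $\varphi_n(z)=\int_0^zf_n(x)\,dx$ satisfy $\varphi_n\le\varphi$. They converge to $\varphi$ except possibly at one point of $(0,\infty)$. By Lemma 1.2, their value functions satisfy, for every $L>0$,
$$0\le v_n(z)-v(z)\le\frac1{\Phi_0}\int_{[0,L]}(\varphi-\varphi_n)\,dW_1+R_1(\varphi\mathbf 1_{(L,\infty)})(z).$$
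Hence $v_n\to v$ pointwise. It is therefore enough to show that $-v$ is S-shaped for a penalty as in Proposition 2.4. In case i) this is the proposition itself.

In case ii) we also approximate the process. Construct $X^{(n)}$ from $X$ by replacing each claim $y$ by $(y-1/n)^+$, keeping the mean $\mu$, and adding $1/n$ times an independent standard Brownian motion. Enlarging the filtration does not change the value functions, by Theorem 2.1. The new claim measure is finite and has the log-convex tail $\bar\nu(\cdot+1/n)$. So Proposition 2.4 applies to $X^{(n)}$.

The martingale $X^{(n)}-X$ has variance
$$t\Bigl(n^{-2}+\int(y\wedge n^{-1})^2\,\nu(dy)\Bigr),$$
and the bracket tends to zero. The penalty is Lipschitz, and the drawdown is Lipschitz in the path. By Doob's inequality, the values converge uniformly over all strategies. Thus $-v$ is S-shaped.

It follows that $w$ is quasi-concave, so $\mathcal C$ is an interval. It is bounded away from zero because $w(0+)=0$. Optimality follows from Theorem 1.5. By (1.1),
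$$\lim_{z\to\infty}\frac{-v(z)}z=\lim_{z\to\infty}\frac{R_0\varphi(z)}z=\frac\ell r,$$
where we use dominated convergence if $\ell<\infty$ and Fatou's lemma otherwise. Since $w$ is eventually monotone, $w(\infty)=\ell/r$. This gives the last assertion. ∎

### 2.3 Necessity of the Conditions

Neither class of penalties in Theorem 2.5 can be enlarged.

**Theorem 2.6.** *Fix $r>0$ and a penalty $\varphi$ of polynomial growth.*

*i) If two thresholds suffice for every Brownian motion with $\mu,\sigma>0$ and all $\beta,u_0>0$, then $\varphi$ is S-shaped.*

*ii) If two thresholds suffice for every Cramér–Lundberg process with exponential claims, whatever the sign of $\mu$, for all $\beta>0$ and all $u_0\in(0,c)$, then $\varphi$ satisfies (S).*

*Proof.* In each of the models concerned, $R_0\varphi$ is S-shaped. Otherwise the non-negative right-continuous function $D_0\varphi$ would not be quasi-concave. There would then be $\beta>0$ and three successive short intervals on which its averages are above, below and above $\beta$. By (1.1), the same would hold for $w$ when $u_0$ is small. This contradicts Remark 2.2.

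For i), let $\mu,\sigma\downarrow0$. Then $rR_0\varphi\to\varphi$ at every continuity point, so $\varphi$ is S-shaped.

For ii), fix $\alpha,\rho>0$. Take claims with mean $1/(\alpha+\rho)$ arriving at rate $r\alpha/\rho$. The aggregate claim at an independent exponential time of rate $r$ has a law proportional to $\delta_0(dy)+\alpha e^{-\rho y}dy$. Let $c\downarrow0$. At continuity points of $\varphi$, the function $R_0\varphi$ converges to a positive multiple of
$$\varphi+\alpha T_\rho,\qquad\text{where } T_\rho(z)=\int_0^\infty e^{-\rho y}\varphi(z+y)\,dy .$$
So $\varphi+\alpha T_\rho$ is S-shaped. Letting $\alpha\downarrow0$, we see that $\varphi$ is S-shaped, with turning point $d$, say. If (S1) holds, we are done. Otherwise $0<d<\infty$ and $\ell<\infty$. The subset $I$ of $(0,d)$ on which $g=\varphi'-\ell$ is positive is then an interval with right endpoint $d$.

We have $T_\rho'=\rho T_\rho-\varphi$. As $\rho\downarrow0$,
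$$\rho\bigl(T_\rho(z)-T_\rho(0)\bigr)=\int_0^\infty\rho e^{-\rho y}\bigl(\varphi(z+y)-\varphi(y)\bigr)\,dy\longrightarrow\ell z$$
locally uniformly. Subtract the affine function $T_\rho(0)(1+\rho z)$ from $T_\rho$ and pass to the limit. This shows that
$$G_\alpha(z)=\varphi(z)-\alpha\int_0^z(\varphi(x)-\ell x)\,dx$$
is S-shaped for every $\alpha>0$. Let $d_\alpha$ be a turning point. As measures on $(0,d)$,
$$G_\alpha''=dg-\alpha g\,dz=e^{\alpha z}\,d(e^{-\alpha z}g).$$
Hence $\log g(z)-\alpha z$ is quasi-concave on $I$ for every $\alpha>0$. For $\alpha\le0$ it is increasing. Taking $\alpha$ to be the slope of a chord of $\log g$, we find that $\log g$ lies above the chord. So $\log g$ is concave on $I$.

Now choose $\alpha$ larger than the slope of $\log g$ at an interior point of $I$. Then $G_\alpha$ is strictly concave just to the left of $d$, so $d_\alpha<d$. Thus $G_\alpha$ is concave in a neighbourhood of $d$. Consequently $\varphi$ is continuous at $d$ and $\varphi'(d+)\le\varphi'(d-)$. This is (S2). ∎

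## 3 The Dividend-Dominated Case

We next determine when dividends should never be suspended. Log-convexity is not needed for this.

**Theorem 3.1.** *Assume (A1) and (A2). The strategy $U=u_0$ is optimal for every $z$ if and only if*
$$\beta\ge\zeta:=\sup_{z\ge0}D_1\varphi(z).$$
*In that case $v=\beta u_0/r-R_1\varphi$. For the step penalty,*
$$D_1\varphi(z)=e^{-\Phi_1z}W_1(d)-W_1(d-z)\mathbf 1_{\{z<d\}},\qquad \zeta=e^{-\Phi_1d}W_1(d). \tag{3.1}$$

*Proof.* Let $h=v^{u_0}=\beta u_0/r-R_1\varphi$. If $h=v$, then $D_1\varphi=w\le\beta$ by Remark 2.2.

Conversely, let $D_1\varphi\le\beta$. By Lemma 1.1 iii),
$$(r-\mathcal A)h^\varepsilon=\bigl(u_0(\beta+h')^+-\varphi\bigr)^\varepsilon.$$
Apply (1.4) with $U=0$ and let $\varepsilon\downarrow0$. This shows that $h$ solves (1.5), so $h=v$.

The first formula in (3.1) follows from (1.2) for $g=1-\varphi$. On $[d,\infty)$ this function is largest at $d$. For $z<d$, start $X_1$ at $d-z$. If it passes below $0$ before it passes above $d$, it still has to rise by at least $d$. By (F3) and the strong Markov property,
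$$e^{-\Phi_1z}\le\frac{W_1(d-z)}{W_1(d)}+e^{-\Phi_1d}.$$
This says that $D_1\varphi(z)\le D_1\varphi(d)$. ∎

**Remark 3.2.** Let $\nu=0$, and let $\theta_2=\Phi_1$ and $-\theta_1$ be the roots of $\psi(\theta)-u_0\theta=r$. Then
$$W_1(x)=\frac{\theta_1\theta_2\,(e^{\theta_2x}-e^{-\theta_1x})}{r(\theta_1+\theta_2)},\qquad \zeta=\frac{\theta_1\theta_2\,(1-e^{-(\theta_1+\theta_2)d})}{r(\theta_1+\theta_2)}.$$
This is the critical value of [4, Theorem 3.1]. ■

## 4 The Drawdown-Sensitive Case

Let $\varphi$ be the step penalty and $\beta<\zeta$. We construct the thresholds and the value function. For $x\in\mathbb R$, put
$$Z(x)=e^{\Phi_1x}\Bigl(1-u_0\Phi_1\int_0^xe^{-\Phi_1y}W_0(y)\,dy\Bigr)=u_0\Phi_1\int_0^\infty e^{-\Phi_1y}W_0(x+y)\,dy .$$
The two expressions agree because $\psi(\Phi_1)-r=u_0\Phi_1$. The function $Z$ is continuous and strictly increasing, and $Z(0)=1$. For $0<a\le d\le b$, define
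$$H_b(z)=\beta Z(b-z)-W_0(d-z)\mathbf 1_{\{z<d\}},$$
$$w_{a,b}(z)=H_b(z)+u_0\int_{[0,(a-z)^+)}\bigl(H_b(z+y)-\beta\bigr)\,W_1(dy).$$

**Theorem 4.1.** *Assume (A1) and (A2). Let $\bar\nu$ be log-convex, $\varphi=\mathbf 1_{[d,\infty)}$ and $\beta<\zeta$. There is exactly one pair $(a,b)$ with $0<a\le d<b<\infty$ such that*
$$H_b(a-)\le\beta,\qquad H_b>\beta\ \text{ on }(a,d),\qquad w_{a,b}(0)=0. \tag{4.1}$$
*The thresholds $z_f=a$ and $z_g=b$ are optimal, and*
$$v(z)=\frac{\beta u_0-1}r+\int_z^\infty w_{a,b}(x)\,dx. \tag{4.2}$$
*If $X$ has unbounded variation, then $z_f<d$. If $X$ has bounded variation, then $z_f=d$ for all $\beta<\zeta$ sufficiently close to $\zeta$.*

*Proof.* We use two identities of a type familiar from refracted Lévy processes [9]. For $x\ge0$,
$$u_0\int_{[0,x]}W_0(x-y)\,W_1(dy)=W_1(x)-W_0(x),$$
$$u_0\int_{[0,x]}\bigl(Z(x-y)-1\bigr)W_1(dy)=e^{\Phi_1x}-Z(x).$$
To check them, put $A=\psi(\theta)-r$. Both sides of the first have Laplace transform $u_0\theta/(A(A-u_0\theta))$. Both sides of the second have transform $u_0\Phi_1/(A(\theta-\Phi_1))$. For $b\ge d$ and $z\ge0$, they give
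$$H_b(z)=\beta e^{\Phi_1(b-z)}-W_1(d-z)\mathbf 1_{\{z<d\}}-u_0\int_{[0,(b-z)^+)}\bigl(H_b(z+y)-\beta\bigr)W_1(dy). \tag{4.3}$$

*Existence.* By Theorems 2.5 and 3.1, $\mathcal C=(a,b)$ with $0<a<b<\infty$. Formula (1.6) with $U=u_0$ reads
$$v=R_1\bigl(\beta u_0-\varphi+u_0(w-\beta)^+\bigr).$$
Hence $v(\infty)=(\beta u_0-1)/r$. By (1.2) and (3.1),
$$w(z)=Ce^{-\Phi_1z}-W_1(d-z)\mathbf 1_{\{z<d\}}-u_0\int_{[0,\infty)}\bigl(w(z+y)-\beta\bigr)^+W_1(dy) \tag{4.4}$$
with a constant $C\ge W_1(d)$.

We have $w\le\beta$ on $[b,\infty)$. If $b\le d$, then (4.4) would give $w(d)\ge\zeta>\beta$. So $b>d$. Continuity of $w$ at $b$ now yields $C=\beta e^{\Phi_1b}$.

By (4.3) and (4.4), the difference $q=w-H_b$ vanishes on $[b,\infty)$. On $(a,b)$ it satisfies
$$\bigl(1+u_0W_1(0)\bigr)q(z)=-u_0\int_z^bq(x)W_1'(x-z)\,dx .$$
This homogeneous Volterra equation has an integrable convolution kernel, so $q=0$. Thus $w=H_b$ on $[a,\infty)$. If $a>d$, continuity would give $\beta=w(a)=\beta Z(b-a)>\beta$. Hence $a\le d$.

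For $z<a$, subtracting (4.3) from (4.4) gives $w(z)=w_{a,b}(z)$. This proves (4.2), and $w_{a,b}(0)=w(0)=0$. Letting $z\uparrow a$, we find
$$0\ge w(a-)-\beta=\bigl(1+u_0W_1(0)\bigr)\bigl(H_b(a-)-\beta\bigr).$$
Since $H_b=w>\beta$ on $(a,b)$, all of (4.1) holds.

*Uniqueness.* By [11, Theorem 1.2], a log-convex tail implies that $W_0'$ is log-convex on $(0,\infty)$. Therefore
$$\frac{Z'(b-z)}{W_0'(d-z)}=u_0\Phi_1\int_0^\infty e^{-\Phi_1y}\,\frac{W_0'(b-z+y)}{W_0'(d-z)}\,dy$$
is decreasing in $z\in(0,d)$. So $H_b'$ changes sign at most once on $(0,d)$, from negative to positive. In particular, $-H_b$ is quasi-concave there.

Let $(a,b)$ and $(a',b')$ satisfy (4.1), with $b\le b'$. If $b=b'$, we may assume $a'\le a$. If $b<b'$, then $a'\le a$ is automatic, since otherwise $H_{b'}(a'-)>H_b(a'-)\ge\beta$. In both cases $H_b(a'-)\le\beta$ and $H_b(a-)\le\beta$. Hence $H_b\le\beta$ on $(a',a)$. For $b=b'$ this forces $a=a'$. For $b<b'$ it gives the contradiction
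$$0=w_{a,b}(0)\le w_{a',b}(0)<w_{a',b'}(0)=0 .$$

*The lower threshold.* We have $H_b(d-)=\beta Z(b-d)-W_0(0)$. For unbounded variation this exceeds $\beta$, so $a<d$.

For bounded variation, note that $w_{d,b}(0)$ is continuous in $(\beta,b)$ and strictly increasing in $b$. By (4.3), $w_{d,d}(0)=(\beta-\zeta)e^{\Phi_1d}$. So for $\beta$ slightly below $\zeta$, the equation $w_{d,b}(0)=0$ has a root $b>d$, and this root tends to $d$ as $\beta\uparrow\zeta$. Eventually $H_b(d-)=\beta Z(b-d)-1/c<\beta$. Then $(d,b)$ is the solution to (4.1). ∎

The last assertion shows a difference between the classical risk model and its diffusion approximation. In the diffusion model, an insurer who suspends dividends at all does so before the critical level is reached. In the classical model, with $\beta$ just below $\zeta$, there is no such precaution. Payments stop only after a claim has made the drawdown critical.

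## 5 Examples

The tail $\bar\nu$ is log-convex for exponential claims and their mixtures, for Pareto claims with tail $(1+y)^{-\alpha}$, and for Weibull claims with shape parameter at most one. The same is true for gamma and spectrally negative stable processes. A Brownian component may be added in each case. Subject to (A1) and (A2), Theorem 2.5 applies to these models with any of the following penalties:

* a convex penalty, such as $((z-d)^+)^k$;
* a penalty that is zero on $[0,d)$ and concave on $[d,\infty)$, such as $(1+\ell(z-d))\mathbf 1_{\{z\ge d\}}$;
* the distribution function of a log-concave density on $[0,\infty)$, which is a smoothed step.

For the second example with $\ell>r\beta$, we have $z_g=\infty$. No dividends are then paid in a deep drawdown. This removes the unrealistic feature of the step penalty pointed out in the conclusion of [4].

The penalty $\min\{z,d\}+\mathbf 1_{\{z\ge d\}}$ is S-shaped but violates (S). By Theorems 2.5 and 2.6, two thresholds suffice for it in every Brownian model, but not in every model with exponential claims.

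The last example shows that the assumption on the claims cannot simply be dropped, even for the step penalty and under the net profit condition.

**Proposition 5.1.** *Let $X(t)=t-\Pi(t)$, where $\Pi$ is a Poisson process of rate $1/2$. Let $\varphi=\mathbf 1_{[n,\infty)}$ with $n\in\mathbb N$. There are $r,\beta>0$ and $u_0\in(0,1)$ with the following property: if an $O$-strategy is optimal for every $z$, then $O$ has at least $n$ components.*

*Proof.* For $z<z'$,
$$R_0\varphi(z')-R_0\varphi(z)=\int_0^\infty e^{-rt}\,\mathbb P\bigl[\Delta_z^0(t)<n\le\Delta_{z'}^0(t)\bigr]\,dt .$$
For $z\ge1$ and $t\le1$ we have $\Delta_z^0(t)=z-t+\Pi(t)$. Let $i\in\{1,\dots,n\}$. The increment of $R_0\varphi$ over $[i,i+\frac14]$ is at least
$$e^{-r/4}\int_0^{1/4}\mathbb P[\Pi(t)=n-i]\,dt .$$
For the interval $[i+\frac12,i+\frac34]$, the event in question is impossible when $t\le\frac12$. The increment over this interval is therefore at most $e^{-r/2}/r$.

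For large $r$, we can thus choose $\beta>0$ such that the average of $D_0\varphi$ exceeds $\beta$ on every interval of the first kind and is below $\beta$ on every interval of the second kind. By (1.1), the same holds for $w$ if $u_0$ is small. By Remark 2.2, $O$ meets every interval of the first kind and misses a point of every interval of the second kind. ∎

## 6 Conclusion

Under (A1) and (A2), the dividend problem with an increasing drawdown penalty has an optimal feedback strategy that uses only the rates $0$ and $u_0$. The two-threshold form found in [4] persists for claims with a log-convex tail. The penalties for which it holds throughout this class are exactly those satisfying (S). In the Brownian case they are exactly the S-shaped ones.

Some questions remain. Log-convexity of the tail cannot be dropped, but we have not shown that it is necessary. The proof that (S) is necessary uses models with a negative mean, so the class of penalties might be larger if the net profit condition is imposed. We have also not treated maximal rates $u_0\ge c$ for paths of bounded variation, or the problem stopped at ruin.
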